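# An Order Barrier for Exact Dynamic Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EDCHO protocol uses a sliding mode of order $m+1$ to track the average of time-varying signals, and its first $m$ derivatives, exactly. Its published tuning rule takes all parameters but one from a scalar differentiator and adapts only the last one to the graph. We show that no rule of this kind exists beyond sliding order two. For every $m\ge2$ and every choice of the differentiator parameters, there is a connected undirected graph on which EDCHO has unbounded solutions for every value of the remaining gain, even with zero inputs. On the same graph, consensus is unstable for every protocol with static edge couplings that has the same leading terms. Order two is attained: for every $m\ge1$, a protocol with one scalar message, one coupling gain and local differentiators is exact on every connected undirected graph once that gain is large enough. Finally, we bound the price of keeping the full order. If the blocks of the graph have at most $b$ edges, gain ratios of order $b^{4/(m+2)}$ and two scale conditions suffice, and polynomial growth in $b$ is necessary in the worst case.

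## 1 Introduction

In dynamic average consensus, each agent of a network knows one time-varying signal and must follow the average of all of them. Linear protocols generally leave a tracking error [11], but they separate the design from the network. One can design the dynamics of a single agent and then use them on any connected undirected graph by raising one coupling gain [13]. In high order consensus some adjustment is needed, since fixed gains lose stability as the algebraic connectivity tends to zero [16].

First order sliding modes remove the tracking error at the cost of chattering [5, 10]. Aldana-López, Aragüés and Sagüés [1] introduced EDCHO to obtain exactness with a sliding mode of arbitrary order. Their main theorem asserts a separation like the linear one: take $m$ parameters from Levant's differentiator [12], and make one further gain large. REDCHO [2] inherits this rule. Recently, Aldana-López [3] gave a Lyapunov proof that suitable gains exist for each connected graph, and obtained them from optimization problems posed on that graph. That result does not determine whether the dependence on the graph can be reduced to one gain.

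### 1.1 Contributions

We determine the sliding orders for which this separation is possible, among protocols with static edge couplings and the usual homogeneous leading terms.

Theorem 1, the main result, shows that it is impossible at every order above two. In particular, [1, Theorem 7] fails for every $m\ge2$ and every choice of its parameters. The obstruction comes from cycles and, unlike the one in [16], is removed neither by high gain nor by high connectivity. Theorem 2 achieves the separation at order two, for any number of derivatives. We call this an order barrier, by analogy with Dahlquist's barrier for multistep methods [7]. Theorem 3 gives a corrected tuning rule for EDCHO with explicit dependence on the graph.

Sections 2 and 3 state the problem and the results. Section 4 builds graphs on which all odd couplings reduce exactly to prescribed low-dimensional systems. Section 5 finds growing oscillations in those systems. Section 6 proves Theorem 1, and Section 7 proves Theorems 2 and 3.

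### 1.2 Notation

We write $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sign}(x)$, componentwise for vectors, and $\alpha_\mu=(m-\mu)/(m+1)$. Graphs are simple, undirected and connected, with $n\ge2$ nodes, adjacency entries $a_{ij}$, incidence matrix $D$ and algebraic connectivity $\sigma$. The isoperimetric number is $\iota=\min_{0<|S|\le n/2}|\partial S|/|S|$, where $\partial S$ is the set of edges leaving $S$. A *block* is a bridge or a maximal 2-connected subgraph. The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp f'$ means $cf'\le f\le Cf'$.

## 2 Problem statement

Agent $i$ knows a signal $u_i$ and its first $m\ge1$ derivatives. The network achieves *exact dynamic consensus* (EDC) if its outputs satisfy $y_{i,\mu}=\bar u^{(\mu)}$, $0\le\mu\le m$, after a finite time, where $\bar u=\frac1n\sum_iu_i$. We consider protocols

$$\dot x_i=Ax_i+\sum_{j=1}^na_{ij}\,\phi(y_{i,0}-y_{j,0}),\qquad y_{i,0}=u_i-x_{i,0},\tag{1}$$

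with $x_i=(x_{i,0},\dots,x_{i,m})$. Here $A_{\mu,\mu+1}=1$ and $A_{\mu\nu}=0$ for $\nu>\mu+1$. The coupling $\phi=(\phi_0,\dots,\phi_m)$ is an odd continuous function plus a constant vector times the sign function. Solutions are those of Filippov [9], with one selection from $\lceil0\rfloor^0=[-1,1]$ per edge.

**Assumption 1.** $\sum_ix_i(0)=0$.

**Assumption 2.** Each $u_i^{(m)}$ is locally Lipschitz, and $|u_i^{(m+1)}-\bar u^{(m+1)}|\le L$ almost everywhere.

Since $\phi$ is odd, the subspace $\sum_ix_i=0$ is invariant. Stability always refers to this subspace.

**Definition 1.** Protocol (1) has *sliding order* $r\le m+1$, with gains $k_0,\dots,k_{r-1}>0$, if

$$\phi_\mu(e)=(k_\mu+o(1))\lceil e\rfloor^{(r-1-\mu)/r}\quad\text{as }e\to0,\qquad0\le\mu<r.$$

Its *ratios* are $\rho_\mu=k_\mu^2/(k_{\mu-1}k_{\mu+1})$, $0<\mu<r-1$.

High order is desirable because, in scalar sliding mode theory, it is the exponent of the accuracy under sampling [12]. EDCHO has order $m+1$. It is the case in which $A$ is the shift matrix, $\phi_\mu(e)=k_\mu\lceil e\rfloor^{\alpha_\mu}$ and $y_{i,\mu}=u_i^{(\mu)}-x_{i,\mu}$. REDCHO has the same order.

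**Definition 2.** A protocol has *topology-free tuning* if, for every graph and every $L>0$, there are $g,\omega>0$ such that replacing $\phi_\mu$ by $g\omega^\mu\phi_\mu$ gives both of the following:

1. Under Assumptions 1 and 2, $y_{i,0}=\bar u$ for all $i$ after a finite time.
2. For zero inputs, $x=0$ is Lyapunov stable.

These replacements produce exactly the gain vectors that have the same ratios. They include raising a coupling gain and Levant's scaling by $L^{(\mu+1)/(m+1)}$. They also include changing $k_0$ in the rule of [1],

$$k_\mu=\lambda_\mu k_{\mu-1}^{(m-\mu)/(m-\mu+1)},\qquad1\le\mu\le m,\tag{2}$$

because (2) makes $k_\mu$ a constant multiple of $k_0^{1-\mu/m}$.

**Problem 1.** Find the largest sliding order that admits topology-free tuning. Above that order, determine how the ratios must depend on the graph.

## 3 The order barrier

The main result of this work is the following.

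**Theorem 1.** *For each $r\ge3$ there is a constant $\Gamma$ with the following property. For every $\rho\ge2$ there is a graph with at most $\rho^\Gamma$ edges on which, for zero inputs, $x=0$ is unstable for every protocol (1) of sliding order $r$ whose ratios are all at most $\rho$. If the protocol is EDCHO, there are solutions with unbounded outputs that satisfy Assumption 1 and start arbitrarily close to $x=0$.*

Thus, for $m\ge2$ and any positive $\lambda_1,\dots,\lambda_m$, one graph defeats rule (2) for all $k_0>0$. The next result shows that the restriction $r\ge3$ is sharp.

**Theorem 2.** *Let $m\ge1$, let $A$ be the shift matrix, and set*

$$\phi_\mu(e)=g\binom{m-1}{\mu}\big(e+\lceil e\rfloor^{1/2}\big)+g\binom{m-1}{\mu-1}\big(e+\lceil e\rfloor^{0}\big).\tag{3}$$

*This protocol has sliding order two. For every graph and every $L>0$, both properties in Definition 2 hold for all sufficiently large $g$.*

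*Suppose also that each agent feeds $x_{i,0}$ to a Levant differentiator of order $m$, with any gains valid for the bound $L$, and obtains estimates $\hat x_{i,\mu}$. Then, under Assumptions 1 and 2, the outputs $y_{i,\mu}=u_i^{(\mu)}-\hat x_{i,\mu}$, $\mu\ge1$, achieve EDC.*

Protocol (3) recovers all $m$ derivatives, but gives up the higher sliding order. To keep that order, the ratios must be allowed to grow.

**Theorem 3.** *For each $m\ge1$ there is a constant $C_m$ with the following property. Let every block of the graph have at most $b$ edges, and put $\bar\rho=C_mb^{4/(m+2)}$. Under Assumptions 1 and 2, EDCHO achieves EDC if*

$$\rho_\mu\ge\bar\rho\quad(0<\mu<m),\qquad\frac{k_0^2}{k_1}\ge\bar\rho\,\frac{\sqrt{nb}}{\sigma^{3/2}},\qquad k_m\ge\frac{2L}{\iota}.\tag{4}$$

The last two conditions can always be met without changing the ratios. Since $b\le n^2$, $\sigma\ge4/n^2$ and $\iota\ge2/n$, a bound on $n$ is all the graph information that (4) needs.

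**Corollary 1.** *For every $m\ge1$, the largest sliding order with topology-free tuning is two. For EDCHO with $m\ge2$ and $b\ge2^\Gamma$, ratios equal to $C_mb^{4/(m+2)}$ serve all graphs whose blocks have at most $b$ edges, whereas ratios that are all at most $b^{1/\Gamma}$ do not.*

**Remark 1.** Connectivity does not remove the barrier. Replace each node of the graph in Theorem 1 by $M$ copies, and each edge by a complete bipartite graph. Solutions with equal copies obey the original equations with coupling $M\phi$, so instability persists. The new algebraic connectivity is at least $M\min\{\sigma,1\}$.

**Remark 2.** Trees have $b=1$. Hence, for $m\ge2$, there are a graph and gains for which EDCHO converges on every spanning tree but has unbounded solutions on the graph itself. The passage from trees to general graphs, made in [1] by averaging, therefore cannot be repaired.

## 4 Towards instability

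On a triangle with zero inputs, the EDCHO states $x_{i,\mu}=v_iz_\mu$ with $v=(1,0,-1)$ evolve as a scalar differentiator with gains $k_\mu(1+2^{\alpha_\mu})$. These factors are strictly log-convex in $\mu$, so every ratio decreases. We now amplify this effect.

We use two root systems $R$, each spanning a Euclidean space $E$:

- $R=\{\pm1\}$ in $E=\mathbb R$.
- $R=G_2\times A_1$ in $E=\mathbb R^3$. It consists of $\pm(0,0,1)$, the six horizontal unit vectors at multiples of $60^\circ$, and the six horizontal vectors of length $\sqrt3$ at odd multiples of $30^\circ$.

Let $\Lambda$ be the lattice generated by $R$. The reflection along any $\beta\in R$ permutes $R$ and moves each $v\in\Lambda$ by an integer multiple of $\beta$. Moreover, $2\langle v,\beta\rangle\in\mathbb Z$.

**Lemma 1.** *Let $N$ be a positive integer, let $h_1,\dots,h_J\in R\cup NR$ span $E$, and let $w_1,\dots,w_J$ be positive even integers. There is a graph, of size polynomial in $N+\sum_lw_l$, whose nodes carry labels $v_i\in E$ that span $E$, sum to zero, and satisfy*

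$$\sum_ja_{ij}\,\psi(\langle v_i-v_j,\xi\rangle)=\Big\langle v_i,\ \sum_lw_lh_l\,\psi(\langle h_l,\xi\rangle)\Big\rangle\tag{5}$$

*for every odd $\psi:\mathbb R\to\mathbb R$ and every $\xi\in E$.*

**Proof.** *Nodes.* Let $R_+$ be a system of positive roots and $\mathcal Z=\sum_{\beta\in R_+}[-\beta,\beta]$. Take one node for each tuple $(v^0,(a_\beta,a'_\beta)_{\beta\in R_+})$ with $v^0\in\mathcal Z\cap\Lambda$ and $a_\beta,a_\beta'\in\{0,\dots,N-1\}$. Give it the label

$$v=v^0+\sum_{\beta\in R_+}(a_\beta-a'_\beta)\beta.$$

The translates of $[-\beta,\beta]$ by $j\beta$, $|j|<N$, cover $[-N\beta,N\beta]$. Hence the set of labels is all of $N\mathcal Z\cap\Lambda$.

*Balance.* Fix $\beta\in R_+$ and $h\in\{\pm\beta,\pm N\beta\}$, and let $f$ be the indicator of a coset of $\mathbb Zh$. We claim that $\mathbb E[\langle v,\beta\rangle f(v)]=0$ for a uniformly random node. Write $v=v'+(a_\beta-a'_\beta)\beta$. Averaging $f(v)$ over either $a_\beta$ or $a'_\beta$ gives

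$$\bar f(v')=\frac1N\sum_{j=0}^{N-1}f(v'+j\beta).$$

Thus $\mathbb E[a_\beta f(v)]=\mathbb E[a'_\beta f(v)]$, and the expectation in question equals $\mathbb E[\langle v',\beta\rangle\bar f(v')]$. The reflection along $\beta$ preserves the law of $v'$ and the $\beta$-periodic function $\bar f$, while it reverses $\langle v',\beta\rangle$. This proves the claim.

*Edges.* For each $l$, give node $i$ the integer demand $w_l\langle v_i,h_l\rangle$, a negative demand being a supply. By the claim, supply equals demand on each coset of $\mathbb Zh_l$. Match the units on each coset. Join each matched pair by a path, made of new edges of *type* $l$, whose labels increase by $h_l$ at every step. Nodes with the intermediate labels exist because $N\mathcal Z$ is convex.

At node $i$, the number of arriving edges of type $l$ minus the number of departing ones is $w_l\langle v_i,h_l\rangle$. This gives (5) for a loopless multigraph of polynomial size.

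*A simple connected graph.* Number the edges $1,\dots,K$ and replace each node $i$ by nodes $(i,a)$, $a\in\mathbb Z_K$, with the same label. If edge $t$ joins $i<j$, join $(i,a)$ to $(j,a+t)$ for every $a$. The result is simple and satisfies (5).

Keep the component of a node labelled $\sum_{\beta\in R_+}\beta$. This label is orthogonal to no root, so the component has edges of every type and its labels span $E$. Finally, summing (5) over the component with $\psi(e)=e$ gives $\sum_iv_i=0$, since $\sum_lw_lh_lh_l^T$ is invertible. ∎

The same count applies to Filippov selections if one value is used on all edges of a type. Consequently, for zero inputs, every solution of

$$\dot z_\mu\in\sum_\nu A_{\mu\nu}z_\nu-\sum_lw_lh_l\,\phi_\mu(\langle h_l,z_0\rangle),\qquad z_\mu\in E,\tag{6}$$

gives a solution $x_{i,\mu}=\langle v_i,z_\mu\rangle$ of (1) that satisfies Assumption 1. The map $z\mapsto x$ is linear and injective.

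**Remark 3.** Subspaces that are invariant for all odd couplings and all odd node dynamics are of synchrony or anti-synchrony type [15]. Those in Lemma 1 are in general not of this type. Their invariance uses the linearity of the node dynamics.

## 5 Expansion property

For EDCHO, system (6) is the homogeneous chain

$$\dot z_\mu\in z_{\mu+1}-\Phi_\mu(z_0),\qquad\Phi_\mu(\xi)=k_\mu\sum_lw_lh_l\lceil\langle h_l,\xi\rangle\rfloor^{\alpha_\mu},\tag{7}$$

for $0\le\mu\le m$, with $z_{m+1}=0$. Its solutions are preserved by $z\mapsto-z$ and by $(t,z)\mapsto(\lambda t,\Delta_\lambda z)$, where $(\Delta_\lambda z)_\mu=\lambda^{m+1-\mu}z_\mu$. We reverse the contraction argument of [12].

**Definition 3.** A system with these symmetries is *expanding* if there are a nonempty bounded open set $U$ with $0\notin\overline U$, a time $T_*$, and numbers $1<a<a'$ such that every solution starting in $\overline U$ lies in $U^+=\bigcup_{a<\lambda<a'}\Delta_\lambda U$ at some time in $(0,T_*)$.

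We will check this through a *return criterion*. Let $\Sigma$ be a dilation-invariant hyperplane and $K\subset\Sigma\setminus\{0\}$ a compact set. Assume that the velocity normal to $\Sigma$ is continuous and does not vanish on $K$. Assume also that every solution from a neighborhood $O$ of $K$ in $\Sigma$ reaches $-\Delta_\lambda K$, with $\lambda$ in a fixed compact subset of $(1,\infty)$, at a time in a fixed compact subset of $(0,\infty)$.

Then the system is expanding. Indeed, if $U$ is a small neighborhood of $K\cup-K$, every solution from $\overline U$, continued backwards if necessary, meets $O\cup-O$ within an arbitrarily short time.

We also use the compactness theorem for inclusions that are upper semicontinuous with compact convex values [9, §7]. A bounded sequence of approximate solutions, with errors tending to zero, has a subsequence converging uniformly on compact intervals to a solution.

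**Lemma 2.** *If (7) is expanding, it has unbounded solutions starting arbitrarily close to zero. Moreover, the origin is unstable for any Filippov system with state $(z,\zeta)$ in which, near the origin, $\dot\zeta$ is bounded and*

$$\dot z_\mu\in z_{\mu+1}-\Phi_\mu(z_0)+o(\|z_0\|^{\alpha_\mu})+O(\|z_0\|+\dots+\|z_\mu\|),\qquad z_{m+1}=O(\|\zeta\|).$$

**Proof.** A solution in $\Delta_{\lambda_j}U$ at time $t_j$ enters $\Delta_{\lambda_{j+1}}U$, with $a<\lambda_{j+1}/\lambda_j<a'$, within time $\lambda_jT_*$. Iteration gives the first claim.

By compactness and openness of $U^+$, there is $\delta>0$ such that the property in Definition 3 survives any additive error of norm at most $\delta$. By linear growth, the perturbed solutions from $\overline U$ stay in the interior of a fixed ball on $[0,T_*]$.

Start the second system at $z\in\Delta_{\lambda_0}U$, $\zeta=0$. As long as $\lambda_j\le\bar\lambda$, geometric growth gives $t_j+\lambda_jT_*=O(\bar\lambda)$, and hence $\zeta=O(\bar\lambda)$. Inside the ball, $\Delta_{\lambda_j}^{-1}z(t_j+\lambda_jt)$ then solves (7) with an error that tends to zero with $\bar\lambda$. Fix $\bar\lambda$ so that this error is at most $\delta$. The iteration continues until $\lambda_j>\bar\lambda$, however small $\lambda_0$ is. Since $0\notin\overline U$, this proves instability. ∎

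Given $c_0,c_m>0$, multiply $z_0$ by $(c_0/c_m)^{(m+1)/m}$ and divide the other variables by $c_m$. This commutes with the dilations. Its effect on (7) is

$$\dot z_0\mapsto\varepsilon\dot z_0,\qquad\Phi_\mu\mapsto\frac{\Phi_\mu}{c_0^{1-\mu/m}c_m^{\mu/m}},\qquad\varepsilon=\frac{c_m^{1/m}}{c_0^{(m+1)/m}}.\tag{8}$$

In our application, the tuning allowed by Definition 2 changes only $\varepsilon$. We must therefore cover all $\varepsilon>0$.

### 5.1 Expansion on a line

Consider the scalar system

$$\varepsilon\dot z_0=z_1-\lceil z_0\rfloor^{\alpha_0},\qquad\dot z_\mu=z_{\mu+1}-d_\mu\lceil z_0\rfloor^{\alpha_\mu}\ \ (0<\mu<m),\qquad\dot z_m\in-\lceil z_0\rfloor^0,\tag{9}$$

with $0\le d_\mu\le\delta$. For $\varepsilon=\delta=0$ it is a relay loop of relative degree $m$, whose instability for $m\ge3$ is classical [4].

**Lemma 3.** *(a) If $m\ge3$ and $\delta\le1/(8m^2m!)$, then (9) is expanding for every $\varepsilon>0$.*

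*(b) If $m=2$, then for each $\varepsilon_1>0$ there is $\delta>0$ such that (9) is expanding for every $\varepsilon\ge\varepsilon_1$.*

**Proof.** Let $m\ge2$, $\delta\le1/(8m^2m!)$ and $\varepsilon\ge\varepsilon_1$, taking $\varepsilon_1=\varepsilon$ in case (a). Start in the cone $\mathcal K=\{z_0=0,\ z_1,\dots,z_m>0\}$ and put

$$P(t)=\sum_{j=0}^{m-1}z_{j+1}(0)\frac{t^j}{j!}-\frac{t^m}{m!}=\frac{S(t)-t^m}{m!}.$$

The unique positive root $\tau$ of $P$ is continuous and homogeneous of degree one on $\mathcal K$. Normalize $\tau=1$. The coefficients of $S$ are then positive and sum to one. In particular $z_m(0)\le1/m$, so $\tau\ge mz_m$ throughout $\mathcal K$.

*Return time.* Let $T$ be the first positive zero of $z_0$. On $[0,T]$ we have $z_{j+1}\le P^{(j)}$ and

$$z_1(t)=P(t)-\sum_{\mu=1}^{m-1}d_\mu\int_0^t\frac{(t-s)^{\mu-1}}{(\mu-1)!}z_0(s)^{\alpha_\mu}\,ds.\tag{10}$$

From $0\le\varepsilon z_0(t)\le\int_0^tP$ we get $T\le m+1$. Since $z_0$ decreases whenever $z_0^{\alpha_0}>z_1$,

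$$z_0(t)^{\alpha_0}\le\max_{[0,t]}P\le\min\{S(t),1\}.$$

For $t\le1$ we have $t^m\le tS(t)$, so the sum in (10) is at most $\delta\sum_\mu S^{1-\mu/m}t^\mu/\mu!\le2\delta S$. Therefore $m!\,z_1\ge S\,(1-t-2\delta m!)$. As $z_1(T)\le0$, it follows that

$$T\ge1-s_0,\qquad s_0=\frac1{4m^2}.$$

*Return to the opposite cone.* For $1\le j<m$,

$$S^{(j)}(t)\le\frac{m!}{(m-j)!}\Big(1-\frac1m\Big)\max\{1,t\}^{m-j}.$$

For $t\ge1-2s_0$ we also have $t^{m-j}\ge1-1/(2m)$. Hence $P^{(j)}(t)\le-c_*$ there, where $c_*=1/(2\,m!)$. On $[T-s_0,T]$ this gives $z_2,\dots,z_m\le-c_*$ and $\dot z_1\le-c_*$.

Put $\eta=-z_1(T)\ge0$ and $y(s)=\varepsilon z_0(T-s)\ge0$. For $0\le s\le s_0$,

$$y'\le\eta-c_*s+(y/\varepsilon_1)^{\alpha_0},\qquad y(0)=0.$$

Fix $s\in(0,s_0]$ with $(2s/\varepsilon_1)^m\le c_*s/4=:\eta_0$, and let $M=\max_{[0,s]}(y/\varepsilon_1)^{\alpha_0}$. Integration gives $\varepsilon_1M^{1+1/m}\le s(\eta+M)$, so $M\le\max\{\eta,\eta_0\}$. It also gives $0\le y(s)\le s(\eta-2\eta_0+M)$. Together these force $\eta\ge\eta_0$. Thus $-z(T)$ lies in a compact subset of $\mathcal K$ that depends only on $m$ and $\varepsilon_1$.

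*Growth.* Since $-z_m(T)=T-z_m(0)$, we have $\tau(-z(T))\ge mT-1$. For $m\ge3$ this exceeds $3/2$.

For $m=2$, require also $\delta\le\eta_0/6$. Then (10) gives $P(T)\le-\eta_0+3\delta\le-\eta_0/2$. Hence $T>1$ and $T^2\ge S(T)+\eta_0\ge1+\eta_0$, so $\tau(-z(T))\ge2\sqrt{1+\eta_0}-1>1$.

The return criterion now applies with $\Sigma=\{z_0=0\}$. For $K$, take the closure of the set of points $-z(T)$ normalized to $\tau=1$. ∎

### 5.2 Expansion in a plane

For $m=2$ and small $\varepsilon$ we use a growing rotation, produced by letting the first and last couplings act along different axes. Let $n_1,n_2\in\mathbb R^2$ be the unit vectors at $60^\circ$ and $150^\circ$, and put $\Phi(\xi)=\sum_jn_j\lceil\langle n_j,\xi\rangle\rfloor^{2/3}$.

**Lemma 4.** *There are $\varepsilon_0,\delta_0>0$ such that a planar chain (7) with $m=2$ is expanding whenever (8) brings it to the form*

$$\varepsilon\dot z_0=z_1-\Phi(z_0)+E_0,\qquad\dot z_1=z_2+E_1,\qquad\dot z_2\in-\lceil z_0\rfloor^0+E_2,\tag{11}$$

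*with $\varepsilon\le\varepsilon_0$, $\|E_0\|\le\delta_0\|z_0\|^{2/3}$, $\|E_1\|\le\delta_0\|z_0\|^{1/3}$ and $\|E_2\|\le\delta_0$.*

**Proof.** *The limit system.* The inverse of $\Phi$ is $\chi(q)=\sum_jn_j\lceil\langle n_j,q\rangle\rfloor^{3/2}$. With $q=z_1$, the limit of (11) is

$$\ddot q\in-\lceil\chi(q)\rfloor^0.\tag{12}$$

The components of $\chi(q)$ have the same signs as those of

$$\ell=\frac{(q_1+\kappa q_2,\ q_2-\kappa q_1)}{1-\kappa},\qquad\kappa=\frac{3^{1/2}-3^{1/3}}{1+3^{5/6}}\in(0,1).$$

System (12) commutes with quarter turns. In the open first quadrant of the $\ell$-plane it reads $\ddot\ell=-(1+\gamma,1)$, where $\gamma=2\kappa/(1-\kappa)>0$.

Start at $\ell=(x,0)$, $\dot\ell=(u,v)$, with $x>0$. Dilate so that the positive root of $x+ut-(1+\gamma)t^2/2$ is one. Then $(u,v)$ determine the state. If $v>1/2$, the solution crosses the quadrant in time one. After a quarter turn back, its position is $(v-\frac12,0)$ and its velocity is $(v-1,\,1+\gamma-u)$.

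The next root $\lambda$ is given by $v=\mathsf v(\lambda)$, and the normalized map is

$$F(u,v)=\Big(\mathsf u(\lambda),\frac{1+\gamma-u}{\lambda}\Big),$$

where

$$\mathsf v(\lambda)=\frac{1+\lambda}2+\frac{\gamma\lambda^2}{2(1+\lambda)},\qquad\mathsf u(\lambda)=\frac{\mathsf v(\lambda)-1}{\lambda}.$$

The fixed point equation $\lambda\mathsf v+\mathsf u=1+\gamma$ is

$$(\lambda-1)(\lambda+1)^3=\gamma\lambda(2+\lambda-\lambda^3).\tag{13}$$

It has a root $\lambda>1$ by the intermediate value theorem. At this root $v>1$ and $x=(v-\frac12)/\lambda^2>0$, so the fixed point is admissible.

The eigenvalues of the Jacobian of $F$ there solve $\lambda\mathsf v's^2+\mathsf vs+\mathsf u'=0$, with

$$2\mathsf v'=1+\gamma\frac{\lambda(\lambda+2)}{(1+\lambda)^2},\qquad2\mathsf u'=\frac1{\lambda^2}+\frac{\gamma}{(1+\lambda)^2}.$$

All coefficients are positive and $\mathsf u'<\lambda\mathsf v'$. By (13),

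$$\lambda\mathsf v'-\mathsf v+\mathsf u'=\frac{(\lambda^2-1)(\lambda^3-1)}{\lambda^2(2+\lambda-\lambda^3)}>0.$$

By the Jury test, both eigenvalues lie in the open unit disc. Hence $F$ is a contraction near the fixed point in a suitable norm. Apply the return criterion to two quarter turns, with $\Sigma=\{\ell_2=0\}$ and $K$ a small closed ball of normalized states. It shows that (12) is expanding, with some data $U_0,T_*,a,a'$.

*Persistence.* Let $U=\{(z_1,z_2)\in U_0,\ \|z_0-\chi(z_1)\|<1\}$. If the lemma were false, there would be solutions of (11) from $\overline U$, with $\varepsilon,\delta_0\to0$, that avoid $U^+$ on $(0,T_*)$.

Since $\langle\xi,\Phi(\xi)\rangle\ge\|\xi\|^{5/3}$, the norm of $z_0$ decreases whenever $\|z_0\|^{2/3}>2\|z_1\|$. Gronwall's inequality then bounds $z$, $\dot z_1$ and $\dot z_2$ uniformly on $[0,T_*]$. On bounded sets, $\Phi$ is strongly monotone and $\chi$ is Lipschitz. Thus $e=z_0-\chi(z_1)$ satisfies

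$$\varepsilon\frac d{dt}\|e\|\le-c\|e\|+C(\varepsilon+\delta_0),$$

and $e\to0$ uniformly on compact subsets of $(0,T_*]$.

A subsequence of $(z_1,z_2)$ therefore converges to a solution of (12) from $\overline{U_0}$. At some time in $(0,T_*)$ this limit lies in $\Delta_\lambda U_0$ with $a<\lambda<a'$. At that time $(\chi(z_1),z_1,z_2)$ lies in the open set $\Delta_\lambda U$, a contradiction. ∎

## 6 Instability of EDCHO

**Proof of Theorem 1.** In this proof write $m=r-1$, and collect any further states of (6) in $\zeta$. By Definition 1, system (6) has the perturbed form in Lemma 2. It thus suffices to choose the data of Lemma 1, depending only on $m$ and $\rho$, so that (7) is expanding. It is also enough that (7) be expanding on a subspace that is invariant for (6). Below, $\theta$ is a large integer.

*Case $m\ge3$.* Take $R=\{\pm1\}$, $N=\theta^{2(m+1)}$, $(h_1,w_1)=(1,2N\theta^m)$ and $(h_2,w_2)=(N,2)$. Then $\Phi_\mu(\xi)=c_\mu\lceil\xi\rfloor^{\alpha_\mu}$, with

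$$c_\mu=2Nk_\mu\big(\theta^m+\theta^{2(m-\mu)}\big).$$

Since all ratios are at most $\rho$, the sequence $\log k_\mu-\frac12\mu(m-\mu)\log\rho$ is convex. Hence $k_\mu\le\rho^{m^2/8}k_0^{1-\mu/m}k_m^{\mu/m}$. Normalization (8) gives (9) with

$$d_\mu=\frac{c_\mu}{c_0^{1-\mu/m}c_m^{\mu/m}}\le\rho^{m^2/8}\big(\theta^{\mu-m}+\theta^{-\mu}\big)\le\frac{2\rho^{m^2/8}}{\theta}.$$

For $\theta\ge16m^2m!\,\rho^{m^2/8}$, Lemma 3(a) applies whatever the value of $\varepsilon$.

*Case $m=2$.* Take $R=G_2\times A_1$ and $N=\theta^3$. Let $f_1,f_2,f_3$ be the standard basis, and use the following data.

| $h_l$ | $Nn_1$ | $N\sqrt3\,n_2$ | $Nf_3$ | $f_1$ | $\sqrt3f_2$ | $f_3$ |
|---|---|---|---|---|---|---|
| $w_l$ | $w$ | $w'$ | $w$ | $\theta^4w$ | $\theta^4w''$ | $\theta^4w$ |

Here $w,w',w''$ are fixed positive even integers for which $3^{5/6}w'/w$ and $3^{1/2}w''/w$ are within $\delta_0/2$ of one. The horizontal plane and the vertical axis are both invariant for (6), if we select zero on the edges orthogonal to them.

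Normalize with $c_0=k_0w\theta^5$ and $c_2=k_2w\theta^4$, and let $\varepsilon$ be given by (8). In $\Phi_\mu$, the first three columns of the table carry the factor $\theta^{5-\mu}$ and the last three carry $\theta^4$. On the plane we therefore obtain (11), with

$$\|E_0\|\le\Big(\frac{\delta_0}2+\frac C\theta\Big)\|z_0\|^{2/3},\qquad\|E_1\|\le C\sqrt{\frac\rho\theta}\,\|z_0\|^{1/3},\qquad\|E_2\|\le\frac{\delta_0}2+\frac C\theta.$$

On the axis, the first and last gains are $(1+1/\theta)c_0$ and $(1+1/\theta)c_2$. Normalizing with them gives (9), with $d_1\le2\sqrt{\rho/\theta}$ and with $\varepsilon$ replaced by $\varepsilon/(1+1/\theta)\ge\varepsilon/2$.

Choose $\theta\ge C\rho$ with a large absolute constant. If $\varepsilon\le\varepsilon_0$, the planar system is expanding by Lemma 4. Otherwise the system on the axis is expanding, by Lemma 3(b) with $\varepsilon_1=\varepsilon_0/2$.

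In both cases the smallest admissible $\theta$ is polynomial in $\rho$. By Lemma 1, so is the number of edges. ∎

## 7 Parameter design

In this section $A$ is the shift matrix. Let $Y_\mu$ have entries $u_i^{(\mu)}-x_{i,\mu}-\bar u^{(\mu)}$, and let $d$ have entries $u_i^{(m+1)}-\bar u^{(m+1)}$. All these vectors lie in $\mathbf 1^\perp$, and

$$\dot Y_\mu\in Y_{\mu+1}-D\phi_\mu(D^TY_0),\qquad Y_{m+1}=d,\qquad\|d\|_\infty\le L.\tag{14}$$

Both proofs use a maximum of finitely many functions. At almost every time, its derivative along a solution equals that of a function attaining the maximum.

### 7.1 Topology-free design of order two

Protocol (3) combines super-twisting with linear terms [14] and the Hurwitz polynomial $(s+1)^{m-1}$.

**Proof of Theorem 2.** Constants may depend on $m$ and the graph, but not on $g$. Put $b_\mu=\binom{m-1}{\mu}$ and

$$\Psi_0(\xi)=DD^T\xi+D\lceil D^T\xi\rfloor^{1/2},\qquad\Psi_1(\xi)=DD^T\xi+D\lceil D^T\xi\rfloor^{0}.$$

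Define $gq=Y_1-b_1Y_0$ and $\zeta_\mu=Y_\mu-b_\mu Y_0-b_{\mu-1}gq$ for $2\le\mu\le m+1$, so that $\zeta_{m+1}=d$. Then (14) becomes

$$\begin{aligned}\dot Y_0&=g\,(q-\Psi_0(Y_0))+b_1Y_0,\\ \dot q&\in-\Psi_1(Y_0)+g^{-1}\big(\zeta_2+(b_2-b_1^2)Y_0\big),\\ \dot\zeta_\mu&=\zeta_{\mu+1}-b_{\mu-1}\zeta_2+b'_\mu Y_0\qquad(2\le\mu\le m),\end{aligned}$$

with $b'_\mu$ depending only on $m$. The last system has characteristic polynomial $(s+1)^{m-1}$. Hence a suitable quadratic norm $Z$ of $(\zeta_2,\dots,\zeta_m)$ satisfies

$$\dot Z\le-cZ+C(\|Y_0\|+\|d\|).\tag{15}$$

For $m=1$ put $Z=0$.

Let $\xi=\Psi_0^{-1}(q)\in\mathbf 1^\perp$ and $e=Y_0-\xi$. By (A1) in the Appendix,

$$\langle\xi-\xi',\Psi_0(\xi)-\Psi_0(\xi')\rangle\ge c\|\xi-\xi'\|^2\big(1+(\|\xi\|+\|\xi'\|)^{-1/2}\big).\tag{16}$$

In particular $\|\dot\xi\|\le C\min\{1,\|\xi\|^{1/2}\}\|\dot q\|$.

The convex conjugate of the potential of $\Psi_0$ is $H(q)=\frac12\|D^T\xi\|^2+\frac13\|D^T\xi\|_{3/2}^{3/2}$, and $\nabla H=\xi$. Define $W\asymp\|\xi\|$ by $W^2+W^{3/2}=H$. Set $V=\max\{W,\|e\|/\eta\}$, with $\eta\in(0,1)$ to be fixed. Note that $\|Y_0\|+\|\xi\|\le CV$.

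Suppose that $g\ge(1+L)/\eta$, $V>0$ and $Z\le\eta g(1+V)$. Then $\dot q$ is within $C\eta(1+V)$ of $-\Psi_1(Y_0)$.

If $V=W$, then $\|e\|\le\eta V$. Writing $\xi=Y_0-e$ gives $\dot H\le-(c-C\eta)(V+V^2)$. Fix $\eta$ small. Then $\dot W\le-c(V+V^{1/2})$.

If $V=\|e\|/\eta$, then (16) gives $\frac d{dt}\|e\|\le-(c\eta g-C)(V+V^{1/2})$.

Thus, for large $g$,

$$\dot V\le-c(V+V^{1/2})\quad\text{whenever }Z\le\eta g(1+V).\tag{17}$$

For large $g$, (15) and (17) show that $\max\{V,Z/(\eta g)\}$ decreases exponentially while it is at least one. It therefore becomes and stays at most one. From then on (17) holds, and $Y_0=0$ after a finite time. For $d=0$, (15) and (17) also give Lyapunov stability.

After that time $x_{i,0}=u_i-\bar u$, whose derivative of order $m+1$ is bounded by $L$. With valid gains, Levant's differentiator recovers the first $m$ derivatives of any such signal in finite time, from any initial state [12]. Its right-hand side has linear growth, so it does not escape beforehand. This gives EDC. ∎

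### 7.2 Design of full order

We use Fenchel–Young gaps, as in [6, 3]. We form them block by block and estimate them with quasi-norms from the theory of the $p$-Laplacian [8]. This is what gives the explicit dependence on $b$. The functions $Q_p$ and $\beta_p$ and properties (A1)–(A5) are in the Appendix.

**Proof of Theorem 3.** Constants now depend only on $m$. Put $p_\mu=1+\alpha_\mu$ for $-1\le\mu\le m+1$, and $\omega_\mu=k_\mu/k_{\mu-1}$.

*Coordinates.* For $0<\alpha<1$, the map $\xi\mapsto D\lceil D^T\xi\rfloor^\alpha$ is coercive on $\mathbf 1^\perp$ and strongly monotone on bounded sets. It therefore has a locally Lipschitz inverse. Let $\xi_0=Y_0$ and $\xi_{m+1}=0$, and define $\xi_1,\dots,\xi_m\in\mathbf 1^\perp$ by

$$Y_\mu=k_{\mu-1}D\lceil e_\mu\rfloor^{\alpha_{\mu-1}},\qquad e_\mu=D^T\xi_\mu.$$

We have $|\sum_{i\in S}d_i|\le(L/\iota)|\partial S|$ for every $S$. By the max-flow min-cut theorem and (4), $d=k_mDf$ with $\|f\|_\infty\le1/2$. System (14) becomes

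$$\dot\xi_0=k_0DF_0,\qquad\frac d{dt}D\lceil e_\mu\rfloor^{\alpha_{\mu-1}}=\omega_\mu DF_\mu\quad(1\le\mu\le m),\tag{18}$$

where $F_\mu=\lceil e_{\mu+1}\rfloor^{\alpha_\mu}-\lceil e_0\rfloor^{\alpha_\mu}$ for $\mu<m$, and $F_m\in f-\lceil e_0\rfloor^0$.

Every cycle lies in one block, so $\ker D$ splits over the blocks. The equations with $\mu\ge1$ therefore remain true when $D$ and the edge vectors are restricted to one block. Until the last step, edge vectors are so restricted.

*Lyapunov function.* For each block and $1\le\mu\le m$, let $B_\mu=\sum_l\beta_{p_{\mu-1}}(e_{\mu,l},e_{\mu+1,l})$. This is the Fenchel–Young gap of $\xi\mapsto\|D^T\xi\|_{p_{\mu-1}}^{p_{\mu-1}}/p_{\mu-1}$ at the pair $(\xi_{\mu+1},D\lceil e_\mu\rfloor^{\alpha_{\mu-1}})$. Hence

$$\dot B_\mu=\omega_\mu\langle e_\mu-e_{\mu+1},F_\mu\rangle+\langle G_\mu,\dot e_{\mu+1}\rangle,\qquad G_\mu=\lceil e_{\mu+1}\rfloor^{\alpha_{\mu-1}}-\lceil e_\mu\rfloor^{\alpha_{\mu-1}}.\tag{19}$$

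For a constant $\vartheta\in(0,1)$, define

$$\eta_m=b^{-1/p_{m-1}},\qquad\eta_{\mu-1}^{p_\mu}=\vartheta\,\eta_\mu^{p_{\mu-1}},\qquad\varepsilon_\mu=b\,\eta_\mu^{p_{\mu-1}}.$$

Then $\eta_0\le\dots\le\eta_m\le1$ and $\varepsilon_\mu\le1$. Let $V$ be the maximum of $\|\xi_0-\xi_1\|/\eta_0$ and of $(B_\mu/\varepsilon_\mu)^{1/p_{\mu-1}}$ over all blocks and all $\mu$. This function is continuous, positive definite and homogeneous of degree $m+1$.

It suffices to bound $\dot V$ by a negative constant on $V=1$. Homogeneity then gives $\dot V\le-c'V^{m/(m+1)}$ for some $c'>0$, and so $Y=0$ in finite time.

Let $V=1$. By (A2), (A3) and downward induction from $e_{m+1}=0$, all entries of all $e_\mu$ are bounded by $C$. Also $Q_{p_{\nu-1}}(e_\nu,e_{\nu+1})\le Cb\,\eta_\nu^{p_{\nu-1}}$ for $0\le\nu\le m$. By (A2) and (A5),

$$Q_p(e_{\nu'},e_{\nu+1})\le Cb\,\eta_\nu^p\qquad\big(0\le\nu'\le\nu,\ \ p\in\{p_{\nu-1},\dots,p_{m+1}\}\big).\tag{20}$$

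These constants do not depend on $\vartheta$.

*Dissipation.* Suppose that $B_\mu=\varepsilon_\mu$. We have

$$\langle e_\mu-e_{\mu+1},F_\mu\rangle\le-cQ_{p_\mu}(e_\mu,e_{\mu+1})+4Q_{p_\mu}(e_0,e_\mu).$$

For $\mu<m$ this is (A4). For $\mu=m$ it follows from $\|f\|_\infty\le1/2$, because $Q_1(e_{0,l},e_{m,l})\ge|e_{m,l}|$ whenever $e_{0,l}e_{m,l}\le0$.

By (A3), (A5) and (20), the right-hand side is at most $-(c-C\vartheta)\varepsilon_\mu$. Fix $\vartheta$, depending only on $m$, so that it is at most $-c\varepsilon_\mu$.

Now $\eta_\mu\asymp b^{-p_\mu/p_{m-1}}$. Since $p_\mu p_{\mu-1}-p_{\mu+1}p_{\mu+2}\le8/(m+1)$,

$$\big(\eta_{\mu+1}^{p_{\mu+2}}/\eta_\mu^{p_{\mu-1}}\big)^{1/2}\le Cb^{4/(m+2)}\qquad(0\le\mu<m).\tag{21}$$

*Motion of the next level.* Fix $0\le\mu<m$, write $e=e_{\mu+1}$, and put $|v|_e^2=\sum_l|e_l|^{1-\alpha_\mu}v_l^2$. Almost everywhere, $\dot e_l=0$ whenever $e_l=0$.

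Pair the time increments of $e$ and of $\lceil e\rfloor^{\alpha_\mu}$, and divide by the squared time step. Every edge contributes a nonnegative term, so (18) gives in the limit

$$\alpha_\mu\sum_{e_l\ne0}|e_l|^{\alpha_\mu-1}\dot e_l^2\le\omega_{\mu+1}\langle\dot e,F_{\mu+1}\rangle.$$

By (A1) and the identity $1-\alpha_\mu+2\alpha_{\mu+1}=p_{\mu+2}$,

$$|F_{\mu+1}|_e^2\le C\big(Q_{p_{\mu+2}}(e_{\mu+1},e_{\mu+2})+Q_{p_{\mu+2}}(e_0,e_{\mu+1})\big).$$

For $\mu+1=m$ the same bound follows from $\|F_m\|_\infty\le2$. The Cauchy–Schwarz inequality and (20) now yield

$$\sum_{e_l\ne0}|e_l|^{\alpha_\mu-1}\dot e_l^2\le C\omega_{\mu+1}^2\,b\,\eta_{\mu+1}^{p_{\mu+2}}.\tag{22}$$

*Levels $\mu\ge1$.* Suppose again that $B_\mu=\varepsilon_\mu$. For $\mu=m$, the last term of (19) vanishes. For $\mu<m$, (A1), (A3) and (A5) give $|G_\mu|_e^2\le CQ_{p_{\mu-2}}(e_\mu,e_{\mu+1})\le C\varepsilon_\mu$. Together with (19), (21) and (22), this gives

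$$\dot B_\mu\le-\varepsilon_\mu\big(c\,\omega_\mu-C\omega_{\mu+1}b^{4/(m+2)}\big).$$

Since $\omega_\mu/\omega_{\mu+1}=\rho_\mu$, this is negative under (4) when $C_m$ is large.

*Level zero.* Suppose that $\|\xi_0-\xi_1\|=\eta_0$, and consider all edges. There are fewer than $n$ blocks, so (21) and (22) give $\|\dot e_1\|\le C\omega_1\sqrt{nb}\,b^{4/(m+2)}\eta_0$. By (A1),

$$\langle e_0-e_1,F_0\rangle\le-c\|e_0-e_1\|^2\le-c\sigma\eta_0^2.$$

Using $\|\dot\xi_1\|\le\sigma^{-1/2}\|\dot e_1\|$, we obtain

$$\frac12\frac d{dt}\|\xi_0-\xi_1\|^2\le-\eta_0^2\Big(ck_0\sigma-C\omega_1\sqrt{nb/\sigma}\;b^{4/(m+2)}\Big).$$

This is also negative under (4) when $C_m$ is large. ∎

## 8 Conclusions

For protocols (1) with the leading terms of Definition 1, the design can be separated from the graph at sliding order two and at no higher order. Beyond that order, cycles force the gain ratios to grow polynomially with the size of the blocks in the worst case, and for EDCHO polynomial growth suffices.

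The graphs constructed here are large, so the barrier does not conflict with simulations on small networks. It is also consistent with the existence of graph-dependent gains [3]. We have not evaluated $C_m$, and the two exponents in Corollary 1 do not match. The barrier is not claimed for protocols with additional messages or with dynamics on the edges.

## Appendix A. Some useful inequalities

For $0<p\le2$ and vectors $x,y$, let

$$Q_p(x,y)=\sum_l(|x_l|+|y_l|)^{p-2}(x_l-y_l)^2,$$

omitting terms with $x_l=y_l=0$. For $1<p\le2$ and scalars $x,y$, let

$$\beta_p(x,y)=\int_x^y\big(\lceil t\rfloor^{p-1}-\lceil x\rfloor^{p-1}\big)\,dt.$$

The following facts are standard, see [8]. We include their proofs.

**Proposition 1.** *With constants depending only on the exponents:*

- **(A1)** *For $0<\alpha\le1$ and scalars $x\ne y$, the quotient $(\lceil x\rfloor^\alpha-\lceil y\rfloor^\alpha)/(x-y)$ lies between $\alpha(|x|+|y|)^{\alpha-1}$ and $2(|x|+|y|)^{\alpha-1}$.*
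- **(A2)** *$Q_p(x,y)\asymp\|\lceil x\rfloor^{p/2}-\lceil y\rfloor^{p/2}\|^2$. Hence $Q_p(x,z)\le C(Q_p(x,y)+Q_p(y,z))$.*
- **(A3)** *For $p>1$ and scalars, $\beta_p(x,y)\asymp Q_p(x,y)$.*
- **(A4)** *For $p>1$, $\langle x-y,\lceil z\rfloor^{p-1}-\lceil y\rfloor^{p-1}\rangle\ge\frac{p-1}2Q_p(x,y)-4Q_p(x,z)$.*
- **(A5)** *Let $0<p'\le p$. If there are at most $b$ entries, then $Q_{p'}\le b\,(Q_p/b)^{p'/p}$. If all entries are bounded by $M$, then $Q_p\le(2M)^{p-p'}Q_{p'}$.*

**Proof.** The lower bound in (A1) follows by integrating the derivative. For $x>y\ge0$, the upper bound follows from $x^\alpha-y^\alpha\le x^{\alpha-1}(x-y)$. For opposite signs it is immediate.

Property (A2) is (A1) with $\alpha=p/2$. For (A3), integrate the lower bound in (A1), and bound the integrand from above by its value at $y$.

It suffices to prove (A4) for scalars. If $|x-z|\le|x-y|/2$, monotonicity lets us replace $z$ by $(x+y)/2$, and (A1) applies. Otherwise, add and subtract $\lceil x\rfloor^{p-1}$, and use (A1) together with $|x-y|<2|x-z|$.

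For (A5), each term of $Q_p$ has the form $t^ps^2$ with $t=|x_l|+|y_l|$ and $0\le s\le1$. The first bound follows from $t^{p'}s^2\le(t^ps^2)^{p'/p}$ and Hölder's inequality. The second follows from $t\le2M$. ∎
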